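# Limits of convex closed-form bounds on the partition function

Claude

*Autonomous unpublished manuscript*

**Abstract** Some upper bounds on the log partition function, such as the piecewise bound, are explicit formulas. The tree reweighted (TRW) bound is tighter but requires an optimization. Krishnamurthy et al. found a formula for TRW on associative models without node potentials, and used it to narrow the gap for other models. We determine on which graphs of bounded degree a small formula can come close to TRW. The formulas we consider are logarithms of expressions built by sums, products, maxima and positive powers, whose partial derivatives lie in $[0,1]$, as marginals do. Suppose that splitting an $n$-node graph into pieces of at most $K$ nodes requires deleting $\varepsilon n$ edges. We prove that every such upper bound of size at most $e^{\delta K}$ exceeds TRW by at least $\delta\beta n-n\log 2$ on some binary model with attractive associative edges, node potentials, and parameters of magnitude at most $\beta$. Here $\delta$ is polynomial in $\varepsilon$ and the inverse degree. Consequently, polynomial-size formulas of this kind achieve error $\eta\beta n+O(n)$ for every $\eta>0$ exactly when piecewise bounds do. On expanders they need exponential size. On square grids with four labels and sufficiently strong potentials, the best error at size $S$ is $\Theta(\beta n/\log S)$, for $S$ between $n^2$ and $e^{c\sqrt n}$. A version with polylogarithmic losses holds when subexpressions may be shared. No complexity assumption is used.

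**Keywords** Partition function · Graphical model · Associative potential · Piecewise bound · Tree reweighted bound · Formula size

## 1 Introduction

Training a Markov random field (MRF) requires many evaluations of its log partition function, and a convex upper bound is a standard substitute. The piecewise (PW) bound of Sutton and McCallum (2005) can be evaluated in one pass. The TRW bound of Wainwright et al. (2005) is much tighter, but each evaluation calls for an iterative solver (see also Globerson and Jaakkola 2007).

Krishnamurthy et al. (2008) showed that the solver is sometimes unnecessary. TRW has an explicit formula for a class of models that includes associative edges without node potentials. For general models they combined this formula with PW. The resulting convex closed form, TRWPW, recovered about 15–20% of the gap between PW and TRW on their grids. This raises the question of whether a cleverer formula could recover the rest.

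One simple method is available on some graphs. If deleting a few edges leaves small pieces, we can sum exactly over each piece (Jung and Shah 2007). We show that, in the worst case over strong potentials, convex closed forms succeed only on the graphs where this method succeeds. The hard models are binary and attractive. On such models the local polytope relaxation is tight (Kolmogorov and Wainwright 2005), so TRW is within $n\log2$ of the truth however strong the potentials are.

Earlier lower bounds address different questions. Chandrasekaran et al. (2008) proved, under complexity and graph-minor hypotheses, that exact inference needs small treewidth. Jerrum and Snir (1982) bounded the size of exact computations without subtraction. Raz and Wigderson (1992) and Cavalar et al. (2025) proved exponential monotone lower bounds for perfect matching, with the edges of a complete bipartite graph as inputs. Hertrich and Loho (2024) transferred lower bounds on linear programs to input-convex networks, including approximate ones. That route cannot apply here, because our models have small linear programs. The closest work is that of Hertrich and Stargalla (2026), who proved exponential lower bounds for tropical circuits with scalar multiplication that solve the assignment problem exactly. Our bounds allow an error linear in $n$, apply to each bounded-degree graph separately, and are matched by a construction.

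**Our contributions** In Sect. 3 we construct two random families of attractive associative models on any graph whose small sets expand. TRW separates the families, and we prove that small convex closed forms with bounded slopes do not.

In Sect. 4 we deduce the main result, Fact 8. On every bounded-degree graph, an accurate closed form of size $S$ with slopes in $[0,1]$ forces a decomposition into pieces of size $O(\log S)$. This remains true if we may choose the best of exponentially many formulas after seeing the model. We then characterize the bounded-degree graph families that admit accurate polynomial-size bounds of this kind, and find the optimal error on four-label grids at low temperature.

In Sect. 5 we allow shared subexpressions, as in dynamic programming. For nondecreasing bounds and attractive binary models we again obtain a result for every bounded-degree graph, with polylogarithmic losses.

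## 2 Preliminaries

In this section we fix notation and define closed forms. Logarithms are natural. The letter $C$ denotes sufficiently large absolute constants.

### 2.1 Graphical model basics

Let $G=(V,E)$ have $n$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$. Each node takes one of $m$ labels, and $m=2$ except in Sect. 4.3. The log partition function is

$$A(\theta)=\log\sum_x\exp\Big(\sum_{s}\theta_{s;x_s}+\sum_{st\in E}\theta_{st;x_sx_t}\Big).$$

For edge appearance probabilities $\rho_{st}$, the TRW bound is

$$\mathrm{TRW}(\theta)=\max_{\tau\in\mathrm{LOCAL}(G)}\ \langle\tau,\theta\rangle+\sum_sH_s(\tau_s)-\sum_{st}\rho_{st}I_{st}(\tau_{st}).$$

Here $\mathrm{LOCAL}(G)$ is the set of locally consistent pseudomarginals, $H_s$ is entropy and $I_{st}$ is mutual information. We have

$$A(\theta)\le\mathrm{TRW}(\theta)\le n\log m+\max_{\tau\in\mathrm{LOCAL}(G)}\langle\tau,\theta\rangle.\tag{1}$$

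All our results hold for every valid choice of $\rho$.

### 2.2 Closed forms

A *closed form* is an expression tree whose leaves are arbitrary affine functions of $\theta$ and whose operations are

$$g_1+g_2,\qquad a\,g\quad(a>0),\qquad T\log\big(e^{g_1/T}+e^{g_2/T}\big)\quad(T\ge0).$$

The case $T=0$ means the maximum. The *size* is the number of leaves, with a lone leaf counted as size 2. The constants are arbitrary reals and may depend on $G$ in any way. Closed forms are convex. They are the logarithms of the generalized posynomials of geometric programming (Boyd et al. 2007).

A *regular bound* is a closed form $U\ge A$ whose slope in each parameter lies in $[0,1]$ everywhere. The slopes of a bound are its estimates of the marginals, so this condition says that those estimates are probabilities.

Regularity is automatic for an upper bound that never loses to PW by more than a constant. Indeed,

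$$\mathrm{PW}(\theta)=\sum_s\log\sum_ie^{\theta_{s;i}}+\sum_{st}\log\sum_{i,j}e^{\theta_{st;ij}}$$

has slopes in $[0,1]$, and hence so does every convex function below $\mathrm{PW}+\text{const}$. PW and TRWPW are regular bounds of linear size. This includes their versions in which node potentials are divided among incident edges in fixed proportions.

### 2.3 Piecewise bounds with larger pieces

For $K\ge1$, let $\mathrm{cut}_K(G)$ be the least number of edges whose deletion leaves components of at most $K$ nodes. Delete such a set of edges. Add the exact log partition functions of the components, and add $\max_{i,j}\theta_{st;ij}$ for each deleted edge. Each deleted edge raises the score of any labeling by an amount between $0$ and $2\|\theta\|_\infty$. This gives the following standard bound.

**Fact 1** *There is a regular bound $U$ of size at most $nm^K+m^2|E|$ with*
$$U(\theta)\le A(\theta)+2\|\theta\|_\infty\,\mathrm{cut}_K(G)\quad\text{for all }\theta.$$

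### 2.4 Attractive associative models

Let $\mathcal Z=(V\times\{0,1\})\cup E$. A *cost vector* $c\in\mathbb R^{\mathcal Z}$ charges a labeling $c_{v,i}$ when $x_v=i$, and $c_{st}$ when $x_s\ne x_t$. Let $\mathrm{OPT}(c)$ be the least total charge. For $\beta>0$, define $\theta(c)$ by

$$\theta_{v;i}=-\beta c_{v,i},\qquad\theta_{st;ij}=-\beta c_{st}[\![i\ne j]\!].$$

When $c\ge0$, the edge potentials are attractive and associative. Throughout, an *attractive associative model* may have node potentials.

A *walk* is a sequence $(v_0,\dots,v_\ell)$ in which consecutive nodes are equal or adjacent. It is *charged* if $c$ equals 1 at $(v_0,0)$, at $(v_\ell,1)$, and on every edge that the walk traverses. A walk contains a simple path from $v_0$ to $v_\ell$. Summing $\tau_{st;10}\ge\tau_{s;1}-\tau_{t;1}$ along this path gives

$$\tau_{v_0;0}+\sum_{st\text{ on the path}}\tau_{st;10}+\tau_{v_\ell;1}\ge1\tag{2}$$

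for all $\tau\in\mathrm{LOCAL}(G)$. Together with (1), this proves the second part of the next statement. The first part is immediate.

**Fact 2** *We have $A(\theta(c))\ge-\beta\,\mathrm{OPT}(c)$. If $c\ge0$ has $q$ node-disjoint charged walks, then $\mathrm{TRW}(\theta(c))\le n\log2-\beta q$.*

## 3 Two ensembles that closed forms cannot separate

In this section the graph is *$(\varepsilon,K)$-expanding*: every set $W$ of at most $K$ nodes has at least $\varepsilon|W|$ edges leaving it. We assume $0<\varepsilon\le1$, fix $0<\gamma\le1/2$, and write $N=|\mathcal Z|\le(\Delta+2)n$.

The first ensemble consists of charged walks. The second consists of walks that lack one of their two endpoint costs, and so can be labeled for free. Bounded slopes prevent a formula from giving much weight to both endpoints of a typical walk at once. We will use this to replace each charged walk by one that lacks its less important endpoint.

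### 3.1 The ensembles

Let $P$ be the transition matrix that moves to each neighbor with probability $1/(2\Delta)$ and otherwise stays put. It is symmetric, and $0\preceq P\preceq I$. For a length $\ell$, put

$$L=\ell+2,\qquad\Lambda=1+\log(L/\gamma),\qquad\eta=e^{-\varepsilon^2\ell/(16\Delta^2)},\qquad\lambda=\gamma/L^2.$$

Choose the least $\ell\ge1$ with $\eta\Lambda\le\gamma$. Then $L\le(\Delta/\gamma\varepsilon)^C$.

Give each walk $\omega=(v_0,\dots,v_\ell)$ the weight $\nu(\omega)=\prod_jP(v_{j-1},v_j)$. These weights sum to $n$, and the walks through any one node have total weight at most $L$. Write

$$z_1(\omega)=(v_0,0),\qquad z_0(\omega)=(v_\ell,1).$$

Let $\mathcal Z(\omega)$ consist of these two coordinates and the traversed edges, so that $|\mathcal Z(\omega)|\le L$. For $i\in\{0,1\}$, the *$i$-half* of $\omega$ is $\mathcal Z(\omega)\setminus\{z_{1-i}(\omega)\}$. Giving the label $i$ to all nodes of $\omega$ pays nothing on the $i$-half.

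We define two random cost vectors.

* Select each walk $\omega$ by an independent bit $\xi_\omega$ of mean $\lambda\nu(\omega)$. Let $X$ be the indicator of the union of the selected sets $\mathcal Z(\omega)$.
* Select each $i$-half by an independent bit $\sigma_{\omega,i}$ of mean $\lambda\nu(\omega)$. Let $Y=Y(\sigma)$ be the indicator of the union of the selected halves.

Let $q$ count the selected walks of $X$ that meet no other selected walk. A given walk meets another selected walk with probability at most $\lambda L^2=\gamma$.

For $Y$, give the label 1 to exactly the nodes of those walks whose 1-half is selected. Only coordinates of selected 0-halves can then be paid. We pay at most two of them for each position of such a walk that lies on a node labeled 1. The expected payment is therefore at most $2\cdot\lambda n\cdot L\cdot\lambda L$.

**Fact 3** *$\mathbb E\,q\ge(1-\gamma)\lambda n$ and $\mathbb E\,\mathrm{OPT}(Y)\le2\gamma\lambda n$.*

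### 3.2 Martingale weights on the endpoints

We first record a standard spectral-profile estimate (see Goel et al. 2006). For every set $W$ of nodes,

$$\langle1_W,P^\ell1_W\rangle\le\eta|W|+2|W|^{3/2}/\sqrt K.\tag{3}$$

To check it, let $W$ be nonempty, let $\phi=P^j1_W$, and suppose that $\|\phi\|_2^2\ge4|W|^2/K$. The function $\psi=(\phi-|W|/K)_+$ is supported on at most $K$ nodes, and

$$\|\psi\|_2^2\ge\|\phi\|_2^2-2|W|^2/K\ge\|\phi\|_2^2/2.$$

Applying expansion to the level sets of $\psi^2$ gives

$$\varepsilon\|\psi\|_2^2\le\sum_{st\in E}|\psi_s^2-\psi_t^2|\le\Big(\sum_{st\in E}(\phi_s-\phi_t)^2\Big)^{1/2}\big(2\Delta\|\psi\|_2^2\big)^{1/2}.$$

It follows that $\|P\phi\|_2^2\le\langle\phi,P\phi\rangle\le(1-\varepsilon^2/8\Delta^2)\|\phi\|_2^2$. Since $P$ never increases the norm,

$$\|P^\ell1_W\|_2\le\max\big\{\eta\sqrt{|W|},\ 2|W|/\sqrt K\big\}.$$

Cauchy–Schwarz now gives (3).

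For any vector $p$ on $\mathcal Z$, write $p(\omega)=\sum_{z\in\mathcal Z(\omega)}p(z)$.

**Fact 4** *Let $p_0,p_1,\dots$ be a martingale of probability vectors on $\mathcal Z$, with finitely many steps and $p_0$ uniform. Let $k\ge1$ and $0<a<1/k$. Let $j_\omega$ be the first time at which $p_j(\omega)\ge1/k$. Put $\chi_\omega=\min_ip_{j_\omega}(z_i(\omega))$, with $\chi_\omega=0$ if there is no such time. Then*

$$\sum_\omega\nu(\omega)\,\mathbb E\chi_\omega\le\frac nN\left[akL+2\Big(\eta+\sqrt{\frac8{aK}}\Big)\Big(1+\log\frac1{ak}\Big)\right].$$

*Proof* Stop the coordinate $p_j(z)$ when it first reaches or exceeds $1/k$, and let $M_z$ be the maximum of the stopped process. A coordinate of $\omega$ cannot stop before $j_\omega$. Hence

$$\chi_\omega\le a[\![j_\omega<\infty]\!]+\int_a^\infty[\![M_{z_0(\omega)}>x,\ M_{z_1(\omega)}>x]\!]\,dx.$$

The maximal inequality gives $\Pr(j_\omega<\infty)\le kL/N$. This accounts for the term $akL$.

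Let $Q_x$ be the number of node coordinates $z$ with $M_z>x$. By (3), the $\nu$-weighted sum of the integrands is at most $\eta Q_x+2Q_x^{3/2}/\sqrt K$.

Order the coordinates counted by $Q_x$ according to the time at which they first exceed $x$. Condition on the history up to that time for one of them. By the maximal inequality, the expected number of coordinates that exceed $x$ then or later is at most $\sum_zp_j(z)/x=1/x$. Counting pairs gives $\mathbb EQ_x^2\le(2/x)\mathbb EQ_x$. By Cauchy–Schwarz, $\mathbb EQ_x^{3/2}\le\sqrt{2/a}\,\mathbb EQ_x$ for $x\ge a$.

Finally, if $M_z>1/k$, then $M_z$ is the final value of the stopped process, whose mean is $1/N$. Thus

$$\int_a^\infty\Pr(M_z>x)\,dx\le\int_a^{1/k}\frac{dx}{Nx}+\frac1N.$$

Summing over the $2n$ node coordinates finishes the proof. □

### 3.3 Budgets for subexpressions

A *concave closed form* is the negative of a closed form. Positive scalings can be pushed down to the leaves. Its internal nodes are then sums and soft minima,

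$$\mathrm{smin}_T(g_1,g_2)=\min_\pi\{\pi_1g_1+\pi_2g_2-Th(\pi)\},$$

where $\pi$ ranges over probability vectors and $h$ denotes entropy.

Let $f(c)$ be a concave closed form with slopes in $[0,1]$. Each subexpression $g$ has limiting slopes $\mathrm{lo}_g(z)$ as $c_z\to+\infty$ and $\mathrm{hi}_g(z)$ as $c_z\to-\infty$. By induction, these do not depend on the other coordinates. They add at a sum. At a soft minimum, $\mathrm{lo}$ is the minimum of the children's values and $\mathrm{hi}$ is the maximum. By concavity, all slopes of $g$ lie between these limits.

Working down from the root, assign to each node a box $[b_g,b_g+w_g]\subset\mathbb R^{\mathcal Z}$ that contains $[\mathrm{lo}_g,\mathrm{hi}_g]$.

* The root receives $[0,1]^{\mathcal Z}$.
* Both children of a soft minimum receive their parent's box.
* At a sum, the second child receives $[\mathrm{lo}_{g_2},\mathrm{hi}_{g_2}]$ and the first receives $[b_g-\mathrm{lo}_{g_2},\ b_g+w_g-\mathrm{hi}_{g_2}]$.

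Replace each $g$ by $g-\langle b_g,c\rangle$. This preserves both operations and leaves the root unchanged. Then expand every affine leaf into a sum of a constant and single-coordinate terms, splitting $w_g$ by coordinate. We call $w_g$ the *budget* of $g$.

**Fact 5** *A concave closed form with slopes in $[0,1]$ can be rewritten, by adding only sum nodes below its original leaves, so that the following hold.*

1. *Each subexpression $g$ has slope in $[0,w_g(z)]$ in coordinate $z$.*
2. *The root budget is the all-ones vector. Budgets add at sums and are unchanged at soft minima.*
3. *The budget of each leaf is supported on at most one coordinate.*

### 3.4 A potential

Treat $\sigma_\omega=(\sigma_{\omega,0},\sigma_{\omega,1})$ as a single variable, and let $\mu^0_\omega$ be its law from Sect. 3.1. Let $F$ be a function of some of these variables, and give each of them a temperature $t_\omega\ge0$. Define

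$$\Phi_t(F)=\min_{\mu,\prec}\Big\{\mathbb E_\mu F+\sum_\omega t_\omega\,\mathbb E_\mu\,\mathrm{KL}\big(\mu(\sigma_\omega\mid\sigma_{\prec\omega})\,\big\|\,\mu^0_\omega\big)\Big\}.\tag{4}$$

The minimum is over joint laws $\mu$ and orderings $\prec$ of the variables. This is a form of the weighted power sum and its conditional-entropy dual, as used by Liu and Ihler (2011). It is monotone in $F$, commutes with adding constants, and equals $F$ when $F$ is constant. Taking $\mu$ to be the product law shows that $\Phi_t(F)\le\mathbb EF$.

**Fact 6**

(a) *$\Phi_{t+t'}(F+F')\ge\Phi_t(F)+\Phi_{t'}(F')$.*

(b) *If all $t_\omega\le t^*$, there is a probability vector $\pi$ such that*
$$\Phi_t(\mathrm{smin}_T(F_1,F_2))\ge\sum_i\pi_i\Phi_t(F_i)-(T+t^*)h(\pi).$$

(c) *Suppose $t_\omega>0$ is a largest temperature. Let $\Phi^u$ be the potential of $F$ with $\sigma_\omega$ fixed to $u$ and the other temperatures unchanged. Then*
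$$\Phi_t(F)=-t_\omega\log\mathbb E_{u\sim\mu^0_\omega}e^{-\Phi^u/t_\omega}.$$

*Proof* Part (a) holds because (4) is a minimum of linear functions of $(t,F)$.

For (b), take an optimal $\mu$ and ordering. Given $\sigma$, draw $J\in\{1,2\}$ from a distribution that attains the soft minimum. Let $\pi$ be the marginal law of $J$. The first term of (4) is at least $\mathbb EF_J-Th(\pi)$. Conditioning $\mu$ on $J$ raises the divergence term of $\omega$, on average, by the mutual information of $\sigma_\omega$ and $J$ given $\sigma_{\prec\omega}$. By the chain rule, these informations sum to at most $h(\pi)$. Now use the two conditional laws as candidates in (4).

For (c), exchanging two adjacent variables transfers their conditional mutual information from one divergence term to the other. The later variable always carries it. So decreasing order of temperature is optimal for every $\mu$. Put $\omega$ first, minimize separately given each value of $\sigma_\omega$, and apply the Gibbs variational principle to its marginal. □

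### 3.5 A random descent through the formula

Let $f$ have size $S$, and rewrite it as in Fact 5. Set

$$\kappa=\frac L\gamma,\qquad a=\frac{8\Lambda^2}{\gamma^2K},\qquad k=\frac\gamma{aL},\qquad\delta_0=\frac{\gamma^6}{8(\Delta+2)L^4\Lambda^2}.$$

Assume that

$$\log S\le\delta_0K=\frac{\gamma\lambda k}{(\Delta+2)\kappa}.\tag{5}$$

Since $S\ge2$, this implies $k\ge1$.

We draw the bits $\xi$ that define $X$, and then descend from the root. A *state* consists of a node $g$ with nonzero budget, a set of *exposed* walks, and values $\sigma_\omega$ for those walks. Initially no walk is exposed.

In a given state, let $\Phi$ be the potential of $g(Y(\sigma))$ as a function of the unexposed variables, with temperatures $t_\omega=\kappa w_g(\omega)$. Put

$$p=\frac{w_g}{\|w_g\|_1},\qquad R=\frac{g(X)-\Phi}{\|w_g\|_1}.$$

At each step, apply the first applicable rule below, breaking ties in a fixed way.

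1. If some unexposed walk has $p(\omega)\ge1/k$, expose one with the largest $p(\omega)$. Choose $i$ such that $p(z_i(\omega))\ge p(z_{1-i}(\omega))$. Set $\sigma_{\omega,i}=\xi_\omega$, and draw $\sigma_{\omega,1-i}$ afresh with mean $\lambda\nu(\omega)$. Call $z_{1-i}(\omega)$ the *omitted* coordinate of $\omega$.
2. At a sum, move to the child $g_i$ with probability $\|w_{g_i}\|_1/\|w_g\|_1$.
3. At a soft minimum, move to the child $g_i$ with the probability $\pi_i$ given by Fact 6(b).
4. At a leaf, stop.

The moves use fresh randomness. Only rule 2 changes $p$, and it preserves the conditional mean. So $p$ is a martingale with respect to the history of states, and it starts at the uniform vector.

No rule looks at $\xi_\omega$ before $\omega$ is exposed. Hence, given the history, each newly assigned pair $\sigma_\omega$ has exactly the law $\mu^0_\omega$.

We now compare $R$ with its value $R'$ after one step.

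**Exposures** Here $g(X)$ does not change. In the notation of Fact 6(c), put $D=(\Phi^u-\Phi^{(0,0)})/t_\omega$ with $u\sim\mu^0_\omega$. Selecting halves of $\omega$ increases $g(Y)$ by an amount between $0$ and $w_g(\omega)$. So $0\le D\le1/\kappa$, and $D\ne0$ with probability at most $2\lambda\nu(\omega)$. Therefore

$$\mathbb E\Phi^u-\Phi=t_\omega\big(\mathbb ED+\log\mathbb Ee^{-D}\big)\le\frac{t_\omega}2\mathbb ED^2\le\frac{\lambda\nu(\omega)w_g(\omega)}\kappa.$$

Given the history, the expectation of $R-R'$ is thus at most $\lambda\nu(\omega)p(\omega)/\kappa$. By optional stopping, the value of $p(\omega)$ at exposure, taken to be zero if there is no exposure, has mean at most $L/N$. All exposures together contribute at most

$$\frac{\lambda nL}{\kappa N}=\frac{\gamma\lambda n}N.$$

**Sums** Fact 6(a) gives $R\le\mathbb ER'$, where the expectation is over the move. A child with zero budget is constant, so it contributes zero to $g(X)-\Phi$.

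**Soft minima** Rule 1 does not apply, so all remaining temperatures are at most $\kappa\|w_g\|_1/k$. We also have $g(X)\le\sum_i\pi_ig_i(X)-Th(\pi)$. Subtracting the inequality of Fact 6(b) cancels the terms in $T$, and gives

$$R\le\mathbb ER'+\kappa h(\pi)/k.$$

Let $S_g$ count the original leaves below $g$, with $S_g=1$ inside an expanded leaf. Nonnegativity of relative entropy gives $h(\pi)\le\sum_i\pi_i\log(S_g/S_{g_i})$. Since $S_g$ never increases along the descent, the expected sum of the terms $h(\pi)$ is at most $\log S$. By (5), all soft minima together contribute at most $\gamma\lambda n/N$.

**The last state** The descent ends at a leaf where $p$ is concentrated on one coordinate $z$. Every walk with $z\in\mathcal Z(\omega)$ has been exposed. So $Y_z$ is determined, and

$$R_{\rm end}\le[\![X_z=1,\ Y_z=0]\!].$$

This event requires $z$ to be the omitted coordinate of a walk with $\xi_\omega=1$. Hence

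$$R_{\rm end}\le\sum_{\omega\text{ exposed}}\xi_\omega\,p_{\rm end}(\text{omitted coordinate of }\omega).$$

Given the history just after $\omega$ is exposed, the last factor has mean $\chi_\omega$, in the notation of Fact 4. Moreover, $\chi_\omega$ is determined before $\xi_\omega$ is read. Fact 4 and our choice of parameters now give

$$\mathbb ER_{\rm end}\le\lambda\sum_\omega\nu(\omega)\mathbb E\chi_\omega\le\frac{\lambda n}N\Big[\gamma+2\cdot\frac{2\gamma}\Lambda\cdot\Lambda\Big]=\frac{5\gamma\lambda n}N.$$

At the root, $R\ge(f(X)-\mathbb Ef(Y))/N$. Adding all the contributions, we obtain

$$\mathbb Ef(X)\le\mathbb Ef(Y)+7\gamma\lambda n.\tag{6}$$

We can also treat many formulas at once. Reveal the bits $\xi_\omega$ one at a time. The martingale increments of $f(X)$ have the form $(\xi_\omega-\lambda\nu(\omega))d_\omega$, with predictable $d_\omega\in[0,L]$. Since $\lambda L\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$,

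$$\log\mathbb Ee^{\lambda(f(X)-\mathbb Ef(X))}\le\lambda^2L^2\cdot\lambda n=\gamma\lambda^2n.$$

For $M$ such formulas, the expected largest deviation above the mean is therefore at most $(\log M)/\lambda+\gamma\lambda n$. As $\delta_0\le\gamma\lambda^2$, we have proved the following.

**Fact 7** *On an $(\varepsilon,K)$-expanding graph, let $f_1,\dots,f_M$ be concave closed forms with slopes in $[0,1]$. Suppose that each has size at most $e^{\delta_0K}$ and that $M\le e^{\delta_0n}$. Then*

$$\mathbb E\max_jf_j(X)\le\max_j\mathbb Ef_j(Y)+9\gamma\lambda n.$$

*The parameters satisfy $\lambda\ge\delta_0\ge(\gamma\varepsilon/\Delta)^C$.*

## 4 Closed forms on arbitrary graphs of bounded degree

In this section we remove the expansion assumption and compare the result with Fact 1.

### 4.1 The main bound

Suppose that $\mathrm{cut}_K(G)\ge\varepsilon n$. Repeatedly remove a nonempty set $W$ of at most $K$ nodes that has fewer than $\varepsilon|W|/2$ edges to the other remaining nodes. Let $G'$ be the induced graph that is left when no such set exists.

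The removals cut at most $\varepsilon n/2$ edges. Deleting these edges and all edges of $G'$ leaves components of at most $K$ nodes. So $G'$ has at least $\varepsilon n/2$ edges, and hence $n'\ge\varepsilon n/\Delta$ nodes. By construction it is $(\varepsilon/2,K)$-expanding. We place the ensembles on $G'$ and set all other costs to zero.

**Fact 8 (main theorem)** *Let $0<\varepsilon\le1$, $0<\gamma\le1/2$ and $\delta=(\gamma\varepsilon/\Delta)^C$. Let $G$ have maximum degree at most $\Delta$ and satisfy $\mathrm{cut}_K(G)\ge\varepsilon n$. Let $U_1,\dots,U_M$ be regular bounds of size at most $e^{\delta K}$, where $M\le e^{\delta n}$. Then for every $\beta>0$ there are a binary attractive associative model $\theta$, with all parameters in $\{0,-\beta\}$, and a number $q\ge\delta n$ such that*

$$\mathrm{TRW}(\theta)\le n\log2-\beta q\qquad\text{and}\qquad\min_jU_j(\theta)\ge-\gamma\beta q.$$

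*In particular, every $U_j(\theta)$ exceeds $\mathrm{TRW}(\theta)$ by at least $\delta\beta n/2-n\log2$.*

*Proof* Apply Sect. 3 to $G'$, with accuracy $\gamma_0=\gamma/80$. Choose $C$ so that $\delta\le\delta_0\varepsilon/(2\Delta)$.

Each cost enters at most two parameters. So $f_j(c)=-U_j(\theta(c))/(2\beta)$ is a concave closed form with slopes in $[0,1]$. Since $U_j\ge A$, Facts 2 and 3 give $\mathbb Ef_j(Y)\le\gamma_0\lambda n'$.

Adjoin $f_0=0$. We have $K<n$ and $e^{\delta K}\ge2$, so $M+1\le e^{2\delta n}\le e^{\delta_0n'}$. By Fact 7, the nonnegative variable $F=\max_{j\ge0}f_j(X)$ has mean at most $10\gamma_0\lambda n'$. Hence

$$\mathbb E[\gamma q-2F]\ge\gamma(1-\gamma_0)\lambda n'-\gamma\lambda n'/4\ge\gamma\lambda n'/2.$$

Take an outcome of $X$ for which $\gamma q-2F\ge\gamma\lambda n'/2$. It has $q\ge\lambda n'/2\ge\delta n$ and $2F\le\gamma q$. The model $\theta(X)$ has the required properties, by Fact 2. □

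Allowing $M$ bounds covers instance-dependent tuning. For example, the result applies to a grid search over the mixing weight of TRWPW, and to any choice among small regular bounds that can be described by $\delta n$ bits.

We can also express the result as a fraction of the gap between PW and TRW. The models above satisfy $\mathrm{PW}(\theta)\le2\Delta n$. If $\varphi=\gamma+2\Delta/(\delta\beta)$ is at most 1, then

$$(1-\varphi)\mathrm{PW}(\theta)+\varphi\,\mathrm{TRW}(\theta)\le2\Delta n-\varphi\beta q\le-\gamma\beta q\le\min_jU_j(\theta).$$

So none of the bounds recovers more than the fraction $\varphi$ of this gap.

### 4.2 Tightness

On an $(\varepsilon,n/2)$-expanding graph, $\mathrm{cut}_{n/2}(G)\ge\varepsilon n/2$. On expanders, therefore, accurate regular bounds need size $2^{\Omega(n)}$, and the defining sum of $A$ has size $2^n$. At the other end of the scale we have an exact characterization.

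**Fact 9** *For a family of graphs of bounded degree, the following are equivalent. Implied constants and polynomial degrees may depend on $\eta$ and $\varepsilon$.*

1. *For every $\eta>0$ there are regular bounds of polynomial size with $U(\theta)\le\mathrm{TRW}(\theta)+\eta n\|\theta\|_\infty+O(n)$ on all binary attractive associative models.*
2. *For every $\varepsilon>0$, deleting at most $\varepsilon n$ edges leaves components of $O(\log n)$ nodes.*
3. *For every $\eta>0$ there are piecewise bounds of polynomial size with $U(\theta)\le A(\theta)+\eta n\|\theta\|_\infty$ on all binary models.*

*Proof* Fact 1 shows that 2 implies 3, and 3 implies 1 by (1).

Assume 1 and fix $\varepsilon\le1$. Take $\delta$ from Fact 8 with $\gamma=1/2$. Take bounds of size at most $n^b$ for $\eta=\delta/4$, and put $K=\lceil b\log n/\delta\rceil$. If $\mathrm{cut}_K(G)\ge\varepsilon n$, then Fact 8 contradicts the assumed accuracy for large $\beta$. □

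Regularity need not be assumed if accuracy is measured against $\|\theta\|_1$. The formula need not even be an upper bound.

**Fact 10** *Let $0<\varepsilon\le1$, $\mathrm{cut}_K(G)\ge\varepsilon n$ and $\delta=(\varepsilon/\Delta)^C$. No closed form $U$ of size at most $e^{\delta K}$ satisfies $|U(\theta)-\mathrm{TRW}(\theta)|\le B+\delta\|\theta\|_1$ for all $\theta$, whatever the constant $B$.*

*Proof* TRW has slopes in $[0,1]$, so convexity forces the slopes of such a $U$ into $[-\delta,1+\delta]$. Let $U'$ be $U$ plus $\delta$ times the sum of all parameters. The added term can be absorbed into the leaves, so the size is unchanged. The function $f(c)=-U'(\theta(c))/(4\beta)$ has slopes in $[0,1]$.

Use the ensembles on $G'$ with $\gamma=1/100$. Their parameters are nonpositive and satisfy $\|\theta\|_1\le\beta(\Delta+2)n'$. As $\beta\to\infty$, Fact 2 gives

$$f(X)\ge q/4-o(1),\qquad f(Y)\le\mathrm{OPT}(Y)/4+\delta(\Delta+2)n'/2+o(1).$$

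For $\delta\le\lambda/(10(\Delta+2))$, this contradicts Facts 3 and 7. □

### 4.3 Grid graphs

Grids do split into small pieces, so the question for them is the rate at which the error falls. Consider the $\sqrt n\times\sqrt n$ grid with four labels. Let $\mathrm{err}(S,\beta)$ be the infimum, over regular bounds $U$ of size at most $S$, of

$$\sup_{\|\theta\|_\infty\le\beta}\big(U(\theta)-\mathrm{TRW}(\theta)\big).$$

**Fact 11** *There is an absolute constant $c>0$ such that, for large $n$ and $n^2\le S\le e^{c\sqrt n}$,*

$$\frac{c\beta n}{\log S}-n\log4\le\mathrm{err}(S,\beta)\le\frac{C\beta n}{\log S}.$$

*Thus $\mathrm{err}(S,\beta)=\Theta(\beta n/\log S)$ when $\beta\ge C\log S$.*

*Proof* For the upper bound, cut the grid into boxes of side at most $r$ by deleting at most $2n/r$ edges. Sum over a box by conditioning on its middle row and column and recursing on the four quadrants. This gives a formula of size $2^{O(r)}$. Take $r$ to be a small multiple of $\log S$, and argue as in Fact 1.

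For the lower bound, we use the standard fact that, for some absolute $\varepsilon_0>0$ and all large $r$, there is a cubic bipartite graph on $r+r$ nodes that is $(\varepsilon_0,r)$-expanding. Put $r=\lceil C\log S\rceil$. Let $G'$ consist of $\lfloor\sqrt n/r\rfloor^2$ disjoint copies of this graph. Then $G'$ is $(\varepsilon_0,r)$-expanding and has $n'\ge n/(2r)$ nodes.

Represent each copy in its own $r\times r$ box, with a row for each left node and a column for each right node. A label is a pair consisting of a row bit and a column bit. The costs are as follows.

* Inside a box, a horizontal edge charges 1 if its row bits differ. A vertical edge charges 1 if its column bits differ.
* For each edge $uv$ of the copy, the site in row $u$ and column $v$ charges $c_{uv}$ if its two bits differ.
* The first site of the row or column of $u$ charges $c_{u,i}$ if the corresponding bit equals $i$.

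Let $\theta(c)$ be $-\beta/3$ times these costs. Then $\|\theta(c)\|_\infty\le\beta$ for $c\in\{0,1\}^{\mathcal Z}$.

Every labeling of $G'$ extends to the grid at the same cost. So $A(\theta(c))\ge-\beta\,\mathrm{OPT}(c)/3$. The telescoping argument in (2) applies to the bit marginals along rows and columns, and disjoint walks use disjoint cost terms. So $\mathrm{TRW}(\theta(X))\le n\log4-\beta q/3$.

Each coordinate of $c$ enters two parameters. Hence $-3U(\theta(c))/(2\beta)$ has slopes in $[0,1]$. Facts 3 and 7, with $\gamma=1/100$, give

$$\mathbb E\big[U(\theta(X))-\mathrm{TRW}(\theta(X))\big]\ge(1-21\gamma)\beta\lambda n'/3-n\log4.$$

Here $\lambda$ is an absolute constant. □

## 5 Closed forms with shared subexpressions

Dynamic programs such as weighted mini-bucket elimination (Liu and Ihler 2011) reuse intermediate values. In this section we allow this. A *circuit* uses the operations of Sect. 2.2 on a directed acyclic graph, and its size is its number of nodes. We assume only that the bound it computes is nondecreasing in each parameter.

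A *monotone real circuit* (Pudlák 1997) has gates that are arbitrary nondecreasing functions of two real inputs. A nondecreasing circuit of size $S$ can be converted into one with $O(n^2S)$ gates, much as in Hertrich and Loho (2024). Subtract from each node the linear function given by its least slopes. Sums and scalings are preserved. Each soft maximum now acts on its two children plus linear functions with nonnegative coefficients. The linear function that must be restored at the output also has nonnegative coefficients.

### 5.1 Disjoint complete bipartite graphs

We adapt the matching-sunflower method of Cavalar et al. (2025) to real gates and many disjoint copies. We use the spread lemma (Alweiss et al. 2021; Frankston et al. 2021; Rao 2020) in the following form.

Let $0<\zeta<1/2$ and $R\ge C\log(2j)\log(1/\zeta)$. Suppose that a random set of size at most $j$ contains each fixed set $W$ with probability at most $R^{-|W|}$. Then a sample that includes each element independently with probability $1/1000$ contains some set in the support with probability at least $1-\zeta$.

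**Fact 12** *Let $f$ be a function of edge subsets of $n_0$ disjoint copies of $K_{d,d}$. Suppose that it has a monotone real circuit with at most $s$ gates, counting inputs, where $s\ge\max\{2,n_0d^2\}$ and $d\ge C\log^7s$. Then there are edge sets $X$ and $Y'$ with $f(X)\le f(Y')$, such that $X$ has a matching of size at least $n_0d/16$ and $Y'$ has a vertex cover of size at most $n_0d/50$.*

*Proof* Put $r=\lceil\log_2(100s)\rceil$ and $\zeta=1/(4s(s+1)^{2r})$. Let $R=O(\log^3s)$ be such that the spread lemma applies with spread $R/e$ and $j=4r$. We may assume that $d\ge8rR^2$ and $d\ge100r$. Let $\Gamma$ include each vertex independently with probability $1/1000$, and let $Y$ be the set of edges that meet $\Gamma$.

Process the gates $g$ in topological order. For each gate, process all edge sets $M$ with $|M|\le2r$, in decreasing order of size. Throughout, maintain a set of surviving outcomes of $\Gamma$. Define $a_g(M)$ as the largest $t$ for which

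$$\Pr\big(\Gamma\text{ survives and }g(Y\cup M)<t\big)\le\zeta,$$

and discard the outcomes in this event. The total probability discarded is at most $1/4$.

From then on, every survivor satisfies $g(Y\cup M)\ge a_g(M)$. So if $g=\phi(g_1,g_2)$ and $|M_1|,|M_2|\le r$, monotonicity gives

$$a_g(M_1\cup M_2)\ge\phi\big(a_{g_1}(M_1),a_{g_2}(M_2)\big).\tag{7}$$

Call $M$ *critical* for $g$ if $a_g(M)>a_g(F)$ for every proper subset $F$ of $M$. We claim that $g$ has at most $(4rR^2)^j$ critical sets of size $j$.

Suppose that it has more. Let $\mathcal M(W,F)$ consist of the critical sets of size $j$ whose vertex set contains $W$ and whose edges inside $W$ are exactly $F$. Choose $(W,F)$ to maximize

$$|\mathcal M(W,F)|\,R^{|W|}(4r)^{|F|}.$$

Comparison with $W=\emptyset$ shows that this family has more than one member. Hence $F$ is a proper subset of every member.

Let $W'$ be disjoint from $W$, with $|W\cup W'|\le4r$. At most $4r|W'|$ edges inside $W\cup W'$ meet $W'$. Sum over their subsets and use maximality. The fraction of members whose vertex set contains $W'$ is then at most

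$$R^{-|W'|}\Big(1+\frac1{4r}\Big)^{4r|W'|}\le(e/R)^{|W'|}.$$

For larger $W'$ the fraction is zero. By the spread lemma, with probability at least $1-\zeta$ the set $\Gamma$ contains $V(M)\setminus W$ for some member $M$. In that event $Y\cup F=Y\cup M$. All members were processed before $F$, so $a_g(F)\ge\min_Ma_g(M)$. This contradicts criticality and proves the claim.

Let $X$ include each edge independently with probability $1/d$. By the claim, $X$ contains a critical set of size greater than $r$, for some gate, with probability at most $s2^{-r}\le1/100$. The number of isolated edges of $X$ is at most $n_0d$, and its mean is at least $n_0d/8$. So this number is at least $n_0d/16$ with probability at least $1/16$. Fix an $X$ that has this many isolated edges and contains no critical set larger than $r$.

By induction, every gate has a set $M\subseteq X$ with $|M|\le r$ and $g(X)\le a_g(M)$. This is clear for inputs and constants. At any other gate, (7) supplies such a set of size at most $2r$. An inclusion-minimal subset that still satisfies the inequality is critical, so it has size at most $r$.

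Take this set $M$ for the output gate. By Markov's inequality, some survivor has $|\Gamma|\le n_0d/100$. Then $Y'=Y\cup M$ satisfies $f(Y')\ge f(X)$, and it has a vertex cover of size at most $|\Gamma|+r\le n_0d/50$. □

### 5.2 Arbitrary graphs

We use the following theorem of Plotkin et al. (1994). For positive integers $l$ and $h$, an $n$-node graph has at least one of these:

* a $K_h$ minor whose branch sets have radius $O(l\log n)$;
* a set of $O(n/l+lh^2\log n)$ nodes whose removal leaves components of at most $2n/3$ nodes.

In the first case, we can keep only the paths from the center of each branch set to its connecting edges. The minor then uses $O(h^2l\log n)$ nodes.

**Fact 13** *Let $S\ge n$, $0<\varepsilon\le1/2$ and $B=(\Delta\log S/\varepsilon)^C$. Suppose that $\mathrm{cut}_B(G)\ge\varepsilon n$. Let $U\ge A$ be nondecreasing and computed by a circuit of size $S$. Then for every $\beta>0$, some attractive binary model with parameters in $\{0,-\beta\}$ satisfies*

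$$U(\theta)-\mathrm{TRW}(\theta)\ge\beta n/B-n\log2.$$

*Proof* Let $s=O(n^2S)$ bound both $|E|$ and the size of the monotone real circuit. Take $d=O(\log^7S)$ as required by Fact 12, and let $l=\lceil C_1\Delta\log n/\varepsilon\rceil$ for a large constant $C_1$. Choose a maximal collection of node-disjoint $K_{2d}$ minors that each use $O(d^2l\log n)$ nodes. Let $n_0$ be their number.

In the rest of the graph, every subgraph with $n'\ge l^2d^2\log n$ nodes has a separator of size $O(n'/l)$. Separating recursively takes $O(\log n)$ levels. It removes at most $\varepsilon n/(2\Delta)$ nodes and leaves components of at most $l^2d^2\log n\le B$ nodes. Since $\mathrm{cut}_B(G)\ge\varepsilon n$, the minors must occupy at least $\varepsilon n/(2\Delta)$ nodes. For $C$ large enough, this gives $n_0d/25\ge n/B$.

Divide the branch sets of each minor into $d$ left sets and $d$ right sets. Put cost 1 on the edges of a spanning tree of each branch set. Put $c_{v,0}=1$ at one node of each left set, and $c_{v,1}=1$ at one node of each right set. For each left–right pair, choose one connecting edge $uv$, with $u$ on the left.

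Given a set $F$ of pairs, put $\theta_{uv;10}=-\beta$ on the edges chosen for the pairs in $F$. All remaining parameters are zero. Call this model $\theta_F$. It is attractive, although the connecting edges are not associative.

Label the left sets 1 and the right sets 0, and then flip the sets in a vertex cover of $F$. This shows that $A(\theta_F)$ is at least $-\beta$ times the size of the cover. By (2), a matching of size $q$ in $F$ gives $\mathrm{TRW}(\theta_F)\le n\log2-\beta q$.

The function $f(F)=-U(\theta_F)/\beta$ has a monotone real circuit of the same size, obtained by negating and rescaling the value of every gate. Fact 12 gives

$$U(\theta_X)\ge U(\theta_{Y'})\ge-\beta n_0d/50,\qquad\mathrm{TRW}(\theta_X)\le n\log2-\beta n_0d/16.$$

The difference is at least $\beta n_0d/25-n\log2$. □

## 6 Conclusion

For associative edges alone, TRW has a closed form on every graph. We have shown that node potentials change this. On graphs of bounded degree and for strong potentials, small regular closed forms can approach TRW only when the graph splits into small pieces. In that case a piecewise bound already approaches the true log partition function. On expanders, no regular formula of subexponential size can replace the optimization in TRW, even for binary attractive models.

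These are worst-case results, and they are informative only when $\beta$ is large. They are consistent with the gains that TRWPW shows on independently drawn potentials. They do not cover differences of closed forms, which need not be convex.

Several questions remain. For shared subexpressions, Fact 13 loses polylogarithmic factors, and we do not know whether Fact 8 holds in full. Our grid result uses four labels to let rows and columns cross, so the optimal rate on binary planar grids is open. It would also be useful to know how weak the potentials must be for accurate convex closed forms to exist on all graphs of a given degree.
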